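\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf THE EFFICIENCY LIMITS OF CONVEX HYBRIDS OF QUANTILE AND EXPECTILE REGRESSION IN LOCATION-SHIFT MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile regression and expectile regression are efficient for different error distributions, and hybrid losses are meant to inherit the merits of both. We determine how far any convex hybrid can go. We study slope estimation in a linear model of fixed dimension. The errors are i.i.d., independent of the covariates, and have a density that is positive on an interval, with finite variance and finite Fisher information. The estimator minimizes an arbitrary convex function of the residual vector, chosen before the data are seen. It must be asymptotically normal and keep its stated efficiency at every scale of the errors. For any countable family of error shapes, we characterize the efficiencies that can be attained simultaneously, and we show that maxima of weighted composite quantile losses attain them. It follows that no convex criterion is efficient at two different shapes, and that none has efficiency bounded away from zero over symmetric log-concave errors. At every level, the best worst-case efficiency relative to the better of quantile regression and the matching expectile regression lies between $0.24$ and $0.283$. For least absolute deviations and least squares it lies between $0.278$ and $0.283$.
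\end{abstract}

\section{Introduction}

Quantile regression (QR; Koenker and Bassett, 1978) and expectile regression (ER; Newey and Powell, 1987) are the asymmetric versions of least absolute deviations (LAD) and least squares (LS). QR is the maximum likelihood method for asymmetric Laplace errors, and ER is the maximum likelihood method for asymmetric normal errors. Either can be arbitrarily less efficient than the other.

This has prompted a long search for a convex loss with the strengths of both. Efron (1991) and Jiang et al.\ (2021) use powers between one and two. Dodge and Jure\v{c}kov\'a (2000) and Bradic et al.\ (2011) add several losses together, and Zou and Yuan (2008) add quantile losses at several levels. Atanane et al.\ (2025) propose the hybrid of quantile and expectile regression (HQER), a convex combination of the two losses, and compare its asymptotic variance with those of QR, ER and maximum likelihood at selected error distributions. Further hybrids appear in Atanane et al.\ (2026) and Maanan et al.\ (2026).

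Those comparisons raise a question about all such proposals at once. Can one convex criterion be as efficient as both of its parents? If not, which combinations of efficiencies are possible?

Three lines of earlier work come closest. First, Gastwirth (1966) found the rank score with the best worst-case efficiency over several densities, and Chernoff and Savage (1958) showed that normal scores never lose to LS. These results concern a single score function. Second, Feng et al.\ (2024) found the best convex $M$-estimator for one given density, and learned it from data. They also showed that composite quantile regression can be arbitrarily inefficient for log-concave errors. Third, adaptive estimators (Stone, 1975; Bickel, 1982) are efficient at many densities at once, by means of a preliminary estimate of the score.

These results do not settle the question. A convex function of the whole residual vector need not be a sum. Its gradient can depend on the empirical distribution of the residuals, so it can apply different scores under different error laws. Section~\ref{sec:num} shows that this freedom does beat Gastwirth's optimum.

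This paper finds the exact extent of that freedom. We work in the location-shift model, under Assumptions~\ref{as:model} and~\ref{as:dens}, with asymptotically normal slope estimators whose efficiency is guaranteed at all scales of the errors. The criterion may depend on the sample size, and need not be smooth, additive, symmetric or homogeneous. Theorem~\ref{th:main} reduces the problem to a system of inequalities between monotone functions on $(0,1)$. The system is necessary for every family of densities and sufficient for every countable family of distinct shapes. Theorem~\ref{th:two} solves it for two shapes and shows that full efficiency at both is impossible. Theorem~\ref{th:lc} shows that the worst-case efficiency over symmetric log-concave densities is zero. Theorem~\ref{th:best} locates, within narrow bounds, the best guarantee relative to the better of QR and ER.

The obstruction is geometric. As a function of the quantile function of the errors, entropy is concave (McCann, 1997), and its gradient is the efficient score. The gradient of a convex criterion varies in the opposite direction. Our inequalities are of the type found in Afriat's (1967) theory of revealed preference, and our optimal criteria have the form of Kusuoka's (2001) representation of law-invariant risk measures. The main step is to derive this structure from the limit law of the estimator alone. Lemma~\ref{lm:info} does so by a change of measure in the spirit of Bahadur (1960).

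Section~\ref{sec:meth} defines convex criteria and their efficacy. Section~\ref{sec:theory} states the results. Section~\ref{sec:num} compares variances under normal and Laplace errors, and Section~\ref{sec:tune} discusses tuning. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Convex hybrid methodology}\label{sec:meth}

\subsection{Convex criteria}

The observations follow the location-shift model
\[
y_i=\beta_0+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,
\]
and the target is the slope $\beta\in\R^p$. Write $y$ for the response vector and $X$ for the matrix with rows $x_i^\top$.

\begin{assumption}\label{as:model}
The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $x_i$ is independent of $\varepsilon_i$. The dimension $p\ge1$ and the law of $x_i$ are fixed, and $x_i$ has a finite nonsingular covariance matrix $\Sigma$.
\end{assumption}

\begin{definition}\label{def:crit}
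A \emph{convex criterion} is a sequence of nonrandom convex functions $D_n:\R^n\to\R$, each unchanged when a constant is added to all coordinates. Its estimator $\hat\beta$ is a minimizer of $b\mapsto D_n(y-Xb)$.
\end{definition}

The invariance only means that the intercept has been minimized out. With $\rho_\tau(z)=|\tau-\one\{z<0\}|\,|z|$ and $\ell_\tau(z)=|\tau-\one\{z<0\}|\,z^2$, HQER corresponds to
\[
D_n(r)=\min_{b_0}\sum_{i=1}^n\{(1-\gamma)\rho_\tau(r_i-b_0)+\gamma\ell_\tau(r_i-b_0)\}.
\]
The definition also covers power expectiles, composite quantile regression, and losses that are jointly convex in the residuals and a concomitant scale. It is closed under finite sums and maxima.

\subsection{The class of error distributions}

\begin{assumption}\label{as:dens}
The error density belongs to the class $\cD$ of absolutely continuous densities $f$ on $\R$ such that $\{f>0\}$ is an interval and both the variance and the Fisher information $I(f)=\int f'^2/f$ are finite.
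\end{assumption}

Let $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(0,1)$. Let $\cH$ be the subspace of functions with integral zero, and $\cM\subset\cH$ the cone of nondecreasing functions. For $f\in\cD$ with distribution function $F$, put
\[
Q_f=F^{-1}-\int_0^1F^{-1},\qquad J_f=f\circ F^{-1}=1/Q_f',\qquad s_f=-J_f'=-(f'/f)\circ F^{-1}.
\]
Then $J_f$ vanishes at $0$ and $1$, and $\norm{s_f}^2=I(f)$. Conversely, an absolutely continuous $J$ that is positive on $(0,1)$ and zero at the endpoints defines a member of $\cD$, up to location, provided that $J'$ and a primitive of $1/J$ are square integrable. The rescaled density $f_\sigma(z)=f(z/\sigma)/\sigma$ has $Q_{f_\sigma}=\sigma Q_f$ and $s_{f_\sigma}=s_f/\sigma$. Two densities have the same \emph{shape} if their functions $Q$ are proportional.

Write $\bar\varphi(u)=\int_u^1\varphi$. Integration by parts gives
\begin{equation}\label{eq:parts}
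\ip{\varphi}{Q_f}=\int_0^1\frac{\bar\varphi}{J_f}\quad(\varphi\in\cH),\qquad
\ip{\varphi}{s_f}=\int_{(0,1)}J_f\,\mathrm d\varphi\quad(\varphi\in\cM).
\end{equation}
For unbounded $\varphi$, the second identity follows by truncation and monotone convergence. If $\varphi\in\cM$, then $\bar\varphi$ is concave and nonnegative, with maximum $\norm{\varphi}_1/2$. Hence
\begin{equation}\label{eq:L1}
\ip{\varphi}{Q_f}\ge r_f\norm{\varphi}_1\quad(\varphi\in\cM),\qquad
r_f=\frac12\int_0^1\frac{\min(u,1-u)}{J_f(u)}\,\mathrm du\in(0,\infty).
\end{equation}

\subsection{Estimation and efficacy}

\begin{definition}\label{def:eff}
A criterion has \emph{efficacy} $\kappa\in(0,\infty)$ at $f$ if, under the error density $f$, its set of minimizers is nonempty with probability tending to one, has diameter $o_p(n^{-1/2})$, and
\[
\sqrt n(\hat\beta-\beta)\longrightarrow\mathcal N(0,\kappa^{-2}\Sigma^{-1})\quad\text{in distribution}.
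\]
It \emph{guarantees} $\kappa$ at $f$ if, for every $\sigma>0$, it has efficacy at least $\kappa/\sigma$ at $f_\sigma$. It \emph{guarantees efficiency} $e$ at $f$ if it guarantees $\sqrt{eI(f)}$.
\end{definition}

A guarantee thus holds whatever the unit of the response. The estimator itself need not be scale equivariant, and HQER with $0<\gamma<1$ is not.

For $\varphi\in\cM$, the rank dispersion of Jaeckel (1972) is
\[
R_\varphi(r)=\sum_{i=1}^n r_{(i)}\int_{(i-1)/n}^{i/n}\varphi
=\int_{(0,1)}\min_{b_0}\frac1n\sum_{i=1}^n\rho_u(r_i-b_0)\,\mathrm d\varphi(u),
\]
where $r_{(1)}\le\dots\le r_{(n)}$. It is a weighted composite quantile loss, and for $\varphi\ne0$ its efficacy is $\ip{\varphi}{s_f}/\norm{\varphi}$ (Lemma~\ref{lm:rank}).

The efficacy of QR at level $\alpha$ is
\[
\kappa^Q_\alpha(f)=\frac{J_f(\alpha)}{\sqrt{\alpha(1-\alpha)}}=\ip{a_\alpha}{s_f},\qquad
a_\alpha(u)=\frac{\alpha-\one\{u<\alpha\}}{\sqrt{\alpha(1-\alpha)}}.
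\]
Following Efron (1991) and Atanane et al.\ (2025), we compare it with the \emph{matching} ER, whose level is chosen so that the expectile of $\varepsilon$ equals $F^{-1}(\alpha)$. Put $z=\varepsilon-F^{-1}(\alpha)$. Let $m_\pm$ and $\sigma_\pm^2$ be the first and second moments of $|z|$ given $\pm z>0$. The matching score is proportional to $z/\{(1-\alpha)m_+\}$ for $z>0$ and $z/(\alpha m_-)$ for $z<0$. The usual sandwich formula gives the efficacy
\begin{equation}\label{eq:ER}
\kappa^E_\alpha(f)=\frac{\sqrt{\alpha(1-\alpha)}\,(1/m_++1/m_-)}{\{\alpha\sigma_+^2/m_+^2+(1-\alpha)\sigma_-^2/m_-^2\}^{1/2}}.
\end{equation}
The efficacy of LS is $\kappa^{LS}(f)=1/\norm{Q_f}$.

\section{Theoretical analysis for convex hybrids}\label{sec:theory}

Assumptions~\ref{as:model} and~\ref{as:dens} hold throughout.

\subsection{The attainable efficiencies}

\begin{theorem}\label{th:main}
Let $\cF\subset\cD$ be nonempty and let $\kappa:\cF\to(0,\infty)$.
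\begin{enumerate}[label=(\roman*)]
\item If a convex criterion guarantees $\kappa(f)$ at every $f\in\cF$, then there are nonzero functions $\varphi_f\in\cM$ such that, for all $f,g\in\cF$,
\begin{align}
\ip{\varphi_f}{s_f}&\ge\kappa(f)\norm{\varphi_f},\label{eq:align}\\
\ip{\varphi_g}{Q_f}&\le\ip{\varphi_f}{Q_f}.\label{eq:comp}
\end{align}
\item Suppose that $\cF$ is finite or countable, that its members have distinct shapes, and that such functions exist. Then some convex criterion guarantees $\kappa(f)$ at every $f\in\cF$. Each $D_n$ can be taken to be a maximum of finitely many rank dispersions.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:align} concerns one density at a time. Taken alone it gives $\kappa(f)\le\norm{\Pi s_f}$, where $\Pi$ is the projection onto $\cM$. This is the bound obtained by Feng et al.\ (2024) for $M$-estimators. Condition \eqref{eq:comp} is the whole cost of using one criterion for several densities. Neither condition involves the design.
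\end{remark}

\begin{theorem}\label{th:two}
Let $f,g\in\cD$ have different shapes.
\begin{enumerate}[label=(\roman*)]
\item Some convex criterion guarantees $\kappa_f>0$ at $f$ and $\kappa_g>0$ at $g$ if and only if there is $c>0$ such that, with $w_c=cQ_g-Q_f$,
\[
\kappa_f\le\inf_{t\ge0}\norm{\Pi(s_f-tw_c)}\qquad\text{and}\qquad
\kappa_g\le\inf_{t\ge0}\norm{\Pi(s_g+tw_c)}.
\]
\item The density $g$ can be rescaled so that $a=\int_0^1J_f/J_g$ and $b=\int_0^1J_g/J_f$ both exceed one. After any such rescaling, a convex criterion that guarantees efficiencies $e_f$ and $e_g$ at $f$ and $g$ satisfies
\[
e_f\le1-\frac{(a-1)^2}{I(f)\norm{Q_f-Q_g}^2}\qquad\text{or}\qquad
e_g\le1-\frac{(b-1)^2}{I(g)\norm{Q_f-Q_g}^2}.
\]
In particular, a convex criterion guarantees efficiency one for at most one shape.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $f\propto e^{-\rho_\alpha}$ and $g\propto e^{-\ell_\tau}$, with any two levels. No convex criterion matches QR on the scale family of $f$ and also matches ER on the scale family of $g$.
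\end{remark}

\subsection{Worst-case large sample properties}

For each log-concave density, the negative log-likelihood is convex. Nevertheless, no single convex criterion comes within a constant factor of all these likelihoods, or even of the best single quantile regression.

\begin{theorem}\label{th:lc}
Let $c>0$. No convex criterion guarantees $c\sup_{0<\alpha<1}\kappa^Q_\alpha(f)$ at every symmetric log-concave $f\in\cD$. Since $\kappa_\alpha^Q(f)\le\sqrt{I(f)}$, none guarantees a fixed positive efficiency over this class.
\end{theorem}

Against QR and ER at one level, a constant factor is possible. For a benchmark $B:\cD\to(0,\infty)$, let $e^*(B)$ be the supremum of the numbers $e$ such that some convex criterion guarantees $\sqrt e\,B(f)$ at every $f\in\cD$.

\begin{theorem}\label{th:best}
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,1)$,
\[
0.24<\frac1{3.596+2.231\,\alpha(1-\alpha)}\le e^*\bigl(\max(\kappa^Q_\alpha,\kappa^E_\alpha)\bigr)<0.283.
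\]
\item For LAD and LS,
\[
0.278<\frac1{2+2\sqrt{2/\pi}}\le e^*\bigl(\max(\kappa^Q_{1/2},\kappa^{LS})\bigr)<0.283.
\]
\item For distinct levels $\alpha_1,\dots,\alpha_m\in(0,1)$,
\[
e^*\bigl(\max_j\kappa^Q_{\alpha_j}\bigr)=\norm{a_{\alpha_1}+\dots+a_{\alpha_m}}^{-2}.
\]
Composite quantile regression with weights $\{\alpha_j(1-\alpha_j)\}^{-1/2}$ attains this value.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds come from explicit scale equivariant criteria without tuning parameters. In (i) the criterion is the rank dispersion with the score \eqref{eq:score}. In (ii) the score is $\operatorname{sign}(u-\tfrac12)+\Phi^{-1}(u)$, where $\Phi$ is the standard normal distribution function. The upper bounds use densities with narrow peaks and dips, and we do not claim them for smaller classes than $\cD$.
\end{remark}

\section{Asymptotic variance comparisons}\label{sec:num}

We illustrate the results with normal and Laplace errors of unit variance, indexed by $N$ and $L$. Write $S(u)=\operatorname{sign}(u-\frac12)$. Then $s_N=Q_N$, $s_L=\sqrt2\,S$, $\ip{S}{Q_N}=\sqrt{2/\pi}$ and $\ip{S}{Q_L}=1/\sqrt2$. Numerical integration gives $\ip{Q_N}{Q_L}\approx0.981$.

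The best single rank score is Gastwirth's $S+Q_N$, with efficiency $(1+\sqrt{2/\pi})/2$ at both densities. Now take $\varphi_N(u)=u-\frac12$ and $\varphi_L=S+0.6\,Q_L$. Since
\[
\frac{\ip{\varphi_N}{Q_L}}{\ip{\varphi_N}{Q_N}}\approx0.940<0.943\approx\frac{\ip{\varphi_L}{Q_L}}{\ip{\varphi_L}{Q_N}},
\]
suitable multiples of these scores satisfy \eqref{eq:comp} strictly. The maximum of the two dispersions gives the last row of Table~\ref{tab}. In the other direction, Theorem~\ref{th:two}(ii), with the Laplace density rescaled by $1.065$, shows that no convex criterion guarantees efficiency $0.956$ at both.

\begin{table}[h]
\centering
\caption{Asymptotic efficiency of slope estimators relative to maximum likelihood}\label{tab}
\begin{tabular}{lcc}
\toprule
Criterion & Normal & Laplace\\
\midrule
LS & 1 & 0.500\\
LAD & 0.637 & 1\\
Maximin single rank dispersion & 0.899 & 0.899\\
Maximum of two rank dispersions & 0.955 & 0.918\\
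\bottomrule
\end{tabular}
\end{table}

\section{Selecting the tuning parameter of a hybrid}\label{sec:tune}

Consider HQER with $\tau=1/2$ and a fixed $\gamma<1$. If $\varepsilon$ has a symmetric density $f$, its efficacy at $f_\sigma$, multiplied by $\sigma$, is
\[
\frac{2(1-\gamma)f(0)+2\gamma\sigma}{[\E\{(1-\gamma)+2\gamma\sigma|\varepsilon|\}^2]^{1/2}}.
\]
As $\sigma\to0$ this tends to the efficacy of LAD. The worst-case efficiency of HQER relative to the better of LAD and LS is therefore zero. Theorem~\ref{th:best}(ii) shows that another convex criterion raises it to $0.278$, and that none raises it to $0.283$.

The limit applies when $\gamma$ depends on $n$, when a normalized HQER loss is maximized over $\gamma$, and when a scale is fitted within a jointly convex program. It does not apply when a loss is first selected from the data and then minimized, as in Dodge and Jure\v{c}kov\'a (2000), Bradic et al.\ (2011), Feng et al.\ (2024) and the cross-validation of Atanane et al.\ (2025). Some such departure from Definition~\ref{def:crit} is necessary if a hybrid is to match both parents.

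\section{Conclusion}\label{sec:concl}

For asymptotically normal slope estimators in the location-shift model, conditions \eqref{eq:align} and \eqref{eq:comp} describe exactly what a convex criterion can guarantee over a countable family of error shapes. Convex criteria can adapt to some extent, but never fully to two shapes. The exact constants in Theorem~\ref{th:best}(i)--(ii) remain open. We have not treated heteroscedastic errors or growing dimension.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

The first three lemmas are known. Lemma~\ref{lm:rank} is due to Jaeckel (1972); see Heiler and Willers (1988) for the version that only requires the centred design to satisfy $X^\top X/n\to\Sigma$ and $\max_i|x_i|^2/n\to0$. These conditions hold almost surely under Assumption~\ref{as:model}. Lemma~\ref{lm:poinc} is the convex Poincar\'e inequality (Boucheron et al., 2013, Theorem 3.17). Lemma~\ref{lm:mazur} is Mazur's theorem (Phelps, 1993, Theorem 1.20). We write $|\cdot|$ for the Euclidean norm.

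\begin{lm}\label{lm:rank}
For nonzero $\varphi\in\cM$, the dispersion $R_\varphi$ is a convex criterion with efficacy $\ip{\varphi}{s_f}/\norm{\varphi}$ at every $f\in\cD$.
\end{lm}

\begin{lm}\label{lm:poinc}
A convex $1$-Lipschitz function of independent variables with values in an interval of length $\ell$ has variance at most $\ell^2$.
\end{lm}

\begin{lm}\label{lm:mazur}
A continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable on a dense subset.
\end{lm}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of the covariates. For $w\in\cH$, write $w(U)=(w(U_1),\dots,w(U_n))^\top$. By the invariance of $D_n$, we may take the error vector under $f$ to be $Q_f(U)$. The next lemma says that a criterion cannot use the information lying in a direction along which it decreases.

\begin{lm}\label{lm:info}
Let a convex criterion have efficacy $\kappa$ at $f\in\cD$. Let $v_n$ be the subgradient of least norm of $D_n$ at $Q_f(U)$, normalized to length one if it is nonzero. Let $w\in\cH$ and $c_n=v_n^\top w(U)/\sqrt n$. Suppose that, along a subsequence, there are events $A_n$ determined by $U_1,\dots,U_n$ such that $\PP(A_n)\ge1/2$ and $\one_{A_n}\max(c_n,0)\to0$ in probability. Then $\kappa\le\norm{s_f-w}$.
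\end{lm}

\begin{proof}
We may assume that $\beta=0$, $\E x_i=0$ and $\Sigma=\mathbb I_p$. If $v_n=0$, then $0$ is a minimizer. By Definition~\ref{def:eff} this event has probability tending to zero, and we remove it from $A_n$. Put
\[
T_n=\sqrt n\,\hat\beta,\qquad Z_n=X^\top v_n,\qquad S_n=X^\top s_f(U)/\sqrt n,\qquad W_n=X^\top w(U)/\sqrt n,
\]
with $T_n=0$ if there is no minimizer. Since $D_n(\varepsilon-X\hat\beta)\le D_n(\varepsilon)$, the subgradient inequality gives $T_n^\top Z_n\ge0$. All these variables are tight. Along a further subsequence,
\[
(T_n,Z_n,S_n,W_n,c_n,\one_{A_n})\longrightarrow(T,Z,S,W,c,\one_A)
\]
in distribution. Here $T^\top Z\ge0$, $|c|\le\norm w$, $\PP(A)\ge1/2$, and $c\le0$ on $A$. The pair $(S,W)$ is centred Gaussian, with covariance blocks $\norm{s_f}^2\mathbb I_p$, $\ip{s_f}{w}\mathbb I_p$ and $\norm w^2\mathbb I_p$. For $h\in\R^p$, define
\[
\mathrm d\PP_h=e^{h^\top S-|h|^2\norm{s_f}^2/2}\,\mathrm d\PP,\qquad
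\mathrm d\PP'_h=e^{h^\top W-|h|^2\norm{w}^2/2}\,\mathrm d\PP .
\]

\emph{Step 1: the law of $T$ under $\PP_h$.} Finite Fisher information gives local asymptotic normality in $\beta$ with central sequence $S_n$. The set of minimizers is translated by $b$ when $Xb$ is added to $y$. Le Cam's third lemma therefore gives $T\sim\mathcal N(h,\kappa^{-2}\mathbb I_p)$ under $\PP_h$ (van der Vaart, 1998, Theorems 6.6 and 7.2).

\emph{Step 2: the law of $Z$ under $\PP_h'$.} Let $\omega$ be the characteristic function of $x_1$, and put $w_{ni}=w(U_i)/\sqrt n$. Then $\max_i|w_{ni}|\to0$ and $\sum_iw_{ni}^2\to\norm w^2$ in probability. For fixed $t,u\in\R^p$, the characteristic function of $(Z_n,W_n)$ given $U$ is
\begin{equation}\label{eq:cf}
\prod_i\omega(v_{ni}t+w_{ni}u)=e^{-c_nt^\top u-u^\top u\norm w^2/2}\prod_i\omega(v_{ni}t)+o_p(1).
\end{equation}
To see this, fix $\delta>0$. At most $\delta^{-2}$ indices have $|v_{ni}|>\delta$. Replacing their $w_{ni}$ by zero changes the product, $c_n$ and $\sum_iw_{ni}^2$ by $o_p(1)$, because $\omega$ is Lipschitz. For the other indices use $\log\omega(z)=-|z|^2/2+o(|z|^2)$, noting that the squared arguments have a sum that is $O_p(1)$. Let $n\to\infty$ and then $\delta\to0$.

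Multiplying \eqref{eq:cf} by $\one_{A_n}$, taking expectations and passing to the limit gives
\[
\E[\one_Ae^{\mathrm it^\top Z+\mathrm iu^\top W}]=e^{-u^\top u\norm w^2/2}\,\E[\one_Ae^{\mathrm it^\top Z-ct^\top u}].
\]
Both sides are entire in $u$. The choice $u=-\mathrm ih$ yields
\begin{equation}\label{eq:shift}
\PP'_h(A,\ Z\in\cdot\,)=\PP(A,\ Z+ch\in\cdot\,).
\end{equation}
Moreover, $|\omega(z)|\le e^{-|z|^2/4}$ near zero. Thus $|\E\one_Ae^{\mathrm it^\top Z}|\le\PP(A)e^{-|t|^2/4}$ for small $t$, so $\PP(A,Z\ne0)>0$.

\emph{Step 3: comparison.} Choose $z_0\ne0$ in the support of the law of $Z$ on $A$, and put $\theta=z_0/|z_0|$. For $\eta\in(0,1)$, consider the open convex cone
\[
C=\{z\ne0:\ \bigl|z/|z|-\theta\bigr|<\eta\},
\]
so that $q=\PP(A,Z\in C)>0$. Take $h=-\lambda\theta$ with $\lambda>0$. On $A$, the vector $ch$ is a nonnegative multiple of $\theta$. Hence \eqref{eq:shift} gives $\PP_h'(Z\in C)\ge q$.

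Let $d=\norm{s_f-w}$. Under $\PP'_h$, the variable $\log(\mathrm d\PP_h/\mathrm d\PP_h')$ has law $\mathcal N(-\lambda^2d^2/2,\lambda^2d^2)$. With $k$ defined by $\Phi(-k)=q/2$, it follows that
\[
\PP_h(Z\in C)\ge\tfrac q2\exp(-\lambda^2d^2/2-k\lambda d).
\]
On the other hand, $Z\in C$ and $T^\top Z\ge0$ imply $T^\top\theta\ge-\eta|T|$, and hence $|T-h|^2\ge(1-\eta^2)\lambda^2$. By Step 1,
\[
\PP_h(Z\in C)\le\exp\{-(1+o(1))\kappa^2(1-\eta^2)\lambda^2/2\}\qquad(\lambda\to\infty).
\]
So $\kappa^2(1-\eta^2)\le d^2$. Let $\eta\to0$.
\end{proof}

\section*{The proof of Theorem \ref{th:main}}

\textbf{(i)} \emph{Step 1: a limiting level set.} Fix $f_0\in\cF$ and write $Q_0=Q_{f_0}$. Let $t_n$ be a median of $D_n(Q_0(U))$, and let $K_n=\{D_n\le t_n\}$, a nonempty closed convex set. For $Z\in\cH$, put
\[
d_n(Z)=\operatorname{dist}(Z(U),K_n)/\sqrt n,\qquad G_n(Z)=\E\,d_n(Z).
\]
The function $G_n$ is convex and depends only on the law of $Z(U_1)$. Also $\E|d_n(Z)-d_n(Z')|\le\norm{Z-Z'}$.

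For bounded $Z$, Lemma~\ref{lm:poinc} shows that $d_n(Z)$ has variance $O(1/n)$. By approximation, $d_n(Z)-G_n(Z)\to0$ in probability for every $Z\in\cH$. Since $d_n(Q_0)=0$ with probability at least $1/2$, we get $G_n(Q_0)\to0$.

The $G_n$ are $1$-Lipschitz on a separable space, so a subsequence converges pointwise to a function $G$. We work along this subsequence. The set $K=\{G=0\}$ is closed and convex and contains $Q_0$. With each of its elements it contains all functions having the same law.

\emph{Step 2: normal vectors.} Let $\Gamma(\varphi)=\sup_{Z\in K}\ip\varphi Z$. Let $Q=\sigma Q_f$ with $f\in\cF$ and $\sigma>0$, and suppose that $Q\notin K$ or $Q=Q_0$. We claim that some $\psi\in\cH$ satisfies
\begin{equation}\label{eq:normal}
\norm\psi=1,\qquad\ip\psi{s_f}\ge\kappa(f),\qquad\Gamma(\psi)\le\ip\psi Q.
\end{equation}
The event $A_n=\{D_n(Q(U))\ge t_n\}$ has probability at least $1/2$ for large $n$. For $Q=Q_0$ this is the definition of $t_n$, and for $Q\notin K$ it follows from $d_n(Q)\to G(Q)>0$. On $A_n$, the normalized subgradient $v_n$ at $Q(U)$ satisfies $v_n^\top(z-Q(U))\le0$ for all $z\in K_n$. So, on $A_n$ and for $Z\in K$,
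\[
v_n^\top(Z-Q)(U)/\sqrt n\le d_n(Z)=o_p(1).
\]
Apply Lemma~\ref{lm:info} at $f_\sigma$ with $w=\lambda(Z-Q)/\sigma$. It gives $\norm{s_f-\lambda(Z-Q)}\ge\kappa(f)$ for all $\lambda\ge0$ and $Z\in K$.

Let $w^*$ be the projection of $s_f$ onto the closure of the convex cone $\{\lambda(Z-Q):\lambda\ge0,\ Z\in K\}$. The vector $s_f-w^*$ has norm at least $\kappa(f)$, is orthogonal to $w^*$, and has nonpositive inner product with every element of the cone. Its normalization satisfies \eqref{eq:normal}.

\emph{Step 3: rearrangement.} Let $\varphi^\uparrow$ be the nondecreasing rearrangement of $\varphi\in\cH$. There is a measure-preserving map $\vartheta$ of $(0,1)$ with $\varphi=\varphi^\uparrow\circ\vartheta$ (Ryff, 1970). If $Z\in K$, then $Z\circ\vartheta\in K$, so
\begin{equation}\label{eq:rearr}
\Gamma(\varphi)\ge\ip{\varphi^\uparrow}Z\qquad(Z\in K).
\end{equation}
Taking $Z=Q_0$ and using \eqref{eq:L1}, we see that $\Gamma(\varphi)>0$ for $\varphi\ne0$. In particular $0\in K$, by separation.

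\emph{Step 4: the scores.} For $f\in\cF$, let $\sigma_f=\sup\{\sigma\ge0:\sigma Q_f\in K\}$. Let $\psi_0$ satisfy \eqref{eq:normal} for $Q_0$. If $\sigma Q_f\in K$, then $\sigma\ip{\psi_0^\uparrow}{Q_f}\le\Gamma(\psi_0)<\infty$. By \eqref{eq:L1}, $\sigma_f$ is finite, and $\sigma_fQ_f\in K$ because $K$ is closed.

Apply \eqref{eq:normal} along a sequence $\sigma\downarrow\sigma_f$ and take a weak limit point $\varphi$. Then
\[
\norm\varphi\le1,\qquad\ip\varphi{s_f}\ge\kappa(f),\qquad\Gamma(\varphi)\le\sigma_f\ip\varphi{Q_f}.
\]
Thus $\varphi\ne0$, so $\Gamma(\varphi)>0$ and $\sigma_f>0$. By \eqref{eq:rearr},
\[
\sigma_f\ip{\varphi^\uparrow}{Q_f}\le\Gamma(\varphi)\le\sigma_f\ip\varphi{Q_f}.
\]
But $\int_u^1\varphi\le\int_u^1\varphi^\uparrow$ for every $u$. The first identity in \eqref{eq:parts} therefore forces $\varphi=\varphi^\uparrow$, and equality holds throughout.

Set $\varphi_f=\varphi/\Gamma(\varphi)\in\cM$. It satisfies \eqref{eq:align}. For $f,g\in\cF$,
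\[
\ip{\varphi_g}{\sigma_fQ_f}\le\Gamma(\varphi_g)=1=\ip{\varphi_f}{\sigma_fQ_f},
\]
which is \eqref{eq:comp}.

\medskip\noindent
\textbf{(ii)} Enumerate $\cF$ as $f_1,f_2,\dots$, and index the associated functions by $j$. For an integer $m$ and the available indices $j\le m$, put
\[
\psi_j=\varphi_j+\frac{Q_j}{m\norm{Q_j}},\qquad D^{(m)}=\max_{j\le m}R_{\psi_j}.
\]
The shapes are distinct, so \eqref{eq:comp} and the Cauchy--Schwarz inequality give $\ip{\psi_k}{Q_j}<\ip{\psi_j}{Q_j}$ for $k\ne j$.

The value $R_\psi(r)$ is the inner product of $\psi$ with the empirical quantile function of $r$, and $|R_\psi(r)-R_\psi(r')|\le\norm\psi\,|r-r'|/\sqrt n$. Under $f_j$, the empirical quantile function of the errors converges to $Q_j$ in $L^2$. Hence $R_{\psi_k}(y-Xb)\to\ip{\psi_k}{Q_j}$ in probability, uniformly over the minimizers $b$ of $R_{\psi_j}(y-Xb)$, which are consistent by Lemma~\ref{lm:rank}.

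With probability tending to one, $D^{(m)}=R_{\psi_j}$ at all these minimizers. Since $D^{(m)}\ge R_{\psi_j}$ everywhere, the two criteria then have the same minimizers. So $D^{(m)}$ has efficacy $\ip{\psi_j}{s_j}/\norm{\psi_j}$ at $f_j$. As $m\to\infty$, this tends to $\ip{\varphi_j}{s_j}/\norm{\varphi_j}\ge\kappa(f_j)$.

Choose strictly increasing $n_m$ such that the following holds for $D^{(m)}$ under $f_j$, whenever $n\ge n_m$ and $j\le m$. With probability at least $1-1/m$, the minimizers form a nonempty set of diameter at most $1/(m\sqrt n)$. Also, the law of $\sqrt n(\hat\beta-\beta)$ is within $1/m$ of its limit in the Prokhorov metric. Use $D^{(m)}$ for $n_m\le n<n_{m+1}$. The resulting criterion has efficacy at least $\kappa(f_j)$ at each $f_j$. It is positively homogeneous, so the guarantee holds at every scale. \qed

\section*{The proof of Theorem \ref{th:two}}

\textbf{(i)} Nonzero $\varphi_f,\varphi_g\in\cM$ have positive multiples satisfying \eqref{eq:comp} if and only if
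\[
\ip{\varphi_f}{w_c}\le0\le\ip{\varphi_g}{w_c}\quad\text{for some }c>0.
\]
Indeed, under \eqref{eq:comp} take $c=\ip{\varphi_f}{Q_f}/\ip{\varphi_g}{Q_g}$. For the converse, normalize so that $\ip{\varphi_f}{Q_f}=\ip{\varphi_g}{cQ_g}=1$.

The set $\cM_1=\{\varphi\in\cM:\norm\varphi\le1\}$ is convex and weakly compact, and $\max_{\varphi\in\cM_1}\ip\varphi z=\norm{\Pi z}$. By the minimax theorem,
\[
\max\{\ip\varphi s:\varphi\in\cM_1,\ \ip\varphi w\le0\}
=\max_{\varphi\in\cM_1}\inf_{t\ge0}\ip\varphi{s-tw}
=\inf_{t\ge0}\norm{\Pi(s-tw)}.
\]
Apply this to $(s_f,w_c)$ and $(s_g,-w_c)$, and use Theorem~\ref{th:main}.

\medskip\noindent
\textbf{(ii)} Since $J_f/J_g$ is not constant, the Cauchy--Schwarz inequality gives $ab>1$. Rescaling $g$ by $\sigma$ replaces $(a,b)$ by $(\sigma a,b/\sigma)$, so both can be made to exceed one.

Put $w=Q_g-Q_f$. By \eqref{eq:parts}, $\ip{s_f}w=a-1$ and $\ip{s_g}{-w}=b-1$. Adding the two inequalities \eqref{eq:comp} gives $\ip{\varphi_f}w+\ip{\varphi_g}{-w}\le0$, so one of these terms is nonpositive. If it is the first, then \eqref{eq:align} yields
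\[
e_fI(f)\le\min_{t\ge0}\norm{s_f-tw}^2=I(f)-(a-1)^2/\norm w^2.
\]
The other case is symmetric. \qed

\section*{The proof of Theorem \ref{th:lc}}

Suppose that such a criterion exists. We construct one density and a sequence of modifications of its tails for which \eqref{eq:align} and \eqref{eq:comp} cannot both hold.

\emph{Step 1: the densities.} For $0<\delta\le1/2$, let $g_\delta(u)=\min\{u/\delta,1,(1-u)/\delta\}$. For $j\ge1$, let $a_j=\{\sqrt{j+2}\,\log(j+2)\}^{-1}$, and put $A^2=\sum_ja_j^2<\infty$. Fix $N\ge3$ with $cN\ge\sqrt6A+1$. Starting from $\delta_1=1/2$, choose $\delta_{j+1}\le\delta_j/4$ decreasing so fast that the numbers $b_j=a_j\sqrt{\delta_j}$ satisfy
\begin{equation}\label{eq:lac}
\sum_{i<j}\frac{b_i}{\delta_i}\le\frac{b_j}{\delta_j},\qquad\sum_{i>j}b_i\le\frac{b_ja_j^2}{N^2}.
\end{equation}
Put $\eta_j=b_j^2/N^2=\delta_ja_j^2/N^2\le\delta_j/9$, and define
\[
J=\sum_{i\ge1}b_ig_{\delta_i},\qquad J_j=J-b_jg_{\delta_j}+b_jg_{\eta_j}.
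\]

The functions $e_j=\delta_j^{-1/2}\one_{(0,\delta_j)}$ satisfy $0\le\ip{e_i}{e_j}\le2^{-|i-j|}$, so their Gram matrix has norm at most $3$. On $(0,1/2)$ we have $J'=\sum_ia_ie_i$. Hence $\norm{J'}\le\sqrt6A$, and the same bound holds when one term is deleted.

The functions $J$ and $J_j$ are concave, symmetric about $1/2$, zero at the endpoints, and at least $b_1g_{1/2}$. They therefore define symmetric log-concave densities $f,f_j\in\cD$. Let $Q,Q_j$ be their centred quantile functions and $\varphi,\varphi_j$ the scores given by Theorem~\ref{th:main}(i).

We have $J_j\ge J$, with equality on $[\delta_j,1-\delta_j]$. Thus $|Q_j|\le|Q|$ and $Q_j\to Q$ in $L^2$. By \eqref{eq:comp}, $\norm{\varphi_j}\norm{Q_j}\ge\ip\varphi{Q_j}\to\ip\varphi Q>0$. So $c_1=\inf_j\norm{\varphi_j}>0$.

\emph{Step 2: the score at $f_j$.} On $(0,1/2)$, put $\Lambda(u)=\bar\varphi(u)+\bar\varphi(1-u)$, and define $\Lambda_j$ from $\varphi_j$ in the same way. These functions are nonnegative and nondecreasing. Since $\kappa^Q_{\eta_j}(f_j)\ge b_j/\sqrt{\eta_j}=N$, condition \eqref{eq:align} gives
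\[
cN\norm{\varphi_j}\le\ip{\varphi_j}{-J_j'}\le\sqrt6A\norm{\varphi_j}+b_j\Lambda_j(\eta_j)/\eta_j.
\]
Hence $\Lambda_j(u)\ge c_1b_j/N^2$ for $\eta_j\le u<1/2$.

\emph{Step 3: the score at $f$.} Condition \eqref{eq:comp} gives $\ip{\varphi-\varphi_j}{Q-Q_j}\ge0$. By \eqref{eq:parts}, this reads
\begin{equation}\label{eq:mono}
\int_0^{\delta_j}\Lambda\Bigl(\frac1J-\frac1{J_j}\Bigr)\ge\int_0^{\delta_j}\Lambda_j\Bigl(\frac1J-\frac1{J_j}\Bigr).
\end{equation}
Let $H(u)=\Lambda(u)/u$ on $(0,1/2)$, and $H=0$ elsewhere. Since $J(u)\ge b_ju/\delta_j$ on $(0,\delta_j)$, the left side of \eqref{eq:mono} is at most $(\delta_j/a_j)\ip H{e_j}$.

On $[\eta_j,\delta_j/6]$, we have $J(u)\le3b_ju/\delta_j$ by \eqref{eq:lac}, and $J_j\ge b_j$. So $1/J-1/J_j\ge\delta_j/(6b_ju)$ on this interval. The right side of \eqref{eq:mono} is therefore at least
\[
\frac{c_1\delta_j}{6N^2}\log\frac{N^2}{6a_j^2}\ge\frac{c_1\delta_j}{6N^2}\log(j+2).
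\]
It follows that $\ip H{e_j}\ge c_1/(6N^2\sqrt{j+2})$, so $\sum_j\ip H{e_j}^2=\infty$. However, $H\in L^2$ by Hardy's inequality, and the Gram bound gives $\sum_j\ip H{e_j}^2\le3\norm H^2$. This is a contradiction. \qed

\section*{The proof of Theorem \ref{th:best}}

We first show that a criterion which competes with QR at level $\alpha$ must use a score with a jump at $\alpha$, even at densities where QR performs badly. Put $\Delta_k(u)=\max(1-k|u-\alpha|,0)$, for $k$ so large that its support lies in $(0,1)$.

\begin{lm}\label{lm:jump}
Let $c>0$ and $\mathcal A\subset(0,1)$. Suppose that nonzero $\varphi_g\in\cM$, $g\in\cD$, satisfy \eqref{eq:comp}, and that $\ip{\varphi_g}{s_g}\ge c\,\kappa^Q_\alpha(g)\norm{\varphi_g}$ for all $g\in\cD$ and $\alpha\in\mathcal A$. For every $f_1\in\cD$ and $\delta>0$, there is $f\in\cD$ with $|J_{f_1}/J_f-1|\le\delta$ such that
\[
\varphi_f(\alpha+)-\varphi_f(\alpha-)\ge\frac{c\norm{\varphi_f}}{\sqrt{\alpha(1-\alpha)}}\qquad\text{for all }\alpha\in\mathcal A.
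\]
\end{lm}

\begin{proof}
By \eqref{eq:L1} and \eqref{eq:comp}, $\norm{\varphi_g}_1\le C:=\ip{\varphi_{f_1}}{Q_{f_1}}/r_{f_1}$ for every $g$. The convex function $L(Z)=\sup_g\ip{\varphi_g}Z$ therefore satisfies
\[
L(Q_g)=\ip{\varphi_g}{Q_g},\qquad|L(Q_g)-L(Q_h)|\le C\norm{Q_g-Q_h}_\infty\qquad(g,h\in\cD).
\]

Let $E$ be the separable Banach space of $\zeta\in C^1[0,1]$ that vanish at both endpoints, with norm $\norm{\zeta'}_\infty$. Let $Z_\zeta\in\cH$ be the centred primitive of $\zeta/J_{f_1}$. Then $\norm{Z_\zeta}_\infty\le2r_{f_1}\norm{\zeta'}_\infty$. For $\zeta$ in the open unit ball of $E$, we have $Q_{f_1}+Z_\zeta=Q_f$, where $f\in\cD$ has $J_f=J_{f_1}/(1+\zeta)$.

By Lemma~\ref{lm:mazur}, the map $\zeta\mapsto L(Q_{f_1}+Z_\zeta)$ is G\^ateaux differentiable at some point of this ball with $|\zeta|\le\delta$. Fix the corresponding $f$. If $\varphi\in\cH$ satisfies $\ip\varphi\cdot\le L$ with equality at $Q_f$, then the derivative must be
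\[
\xi\longmapsto\ip\varphi{Z_\xi}=\int_0^1\bar\varphi\,\xi/J_{f_1},\qquad\xi\in E.
\]
This determines $\bar\varphi$, so $\varphi=\varphi_f$.

Fix $\alpha\in\mathcal A$. Let $\psi_k$ and $Q_k$ be the score and the centred quantile function attached to the density defined by $J_f+k\Delta_k$. Then $Q_k\to Q_f$ uniformly. The hypothesis and \eqref{eq:parts} give
\begin{equation}\label{eq:spike}
\int\Delta_k\,\mathrm d\psi_k\ge\Bigl(\frac c{\sqrt{\alpha(1-\alpha)}}-\frac{\norm{s_f}}k\Bigr)\norm{\psi_k}.
\end{equation}
Monotonicity and $\norm{\psi_k}_1\le C$ imply $|\psi_k(u)|\le C/\min(u,1-u)$. So the left side of \eqref{eq:spike} is bounded, and hence so is $\norm{\psi_k}$.

By Helly's theorem, a subsequence converges pointwise and weakly to some $\varphi\in\cM$. We have $\ip\varphi\cdot\le L$ and $\ip\varphi{Q_f}=\lim L(Q_k)=L(Q_f)$. Thus $\varphi=\varphi_f$. For small $t>0$, \eqref{eq:spike} and the weak lower semicontinuity of the norm give
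\[
\varphi(\alpha+t)-\varphi(\alpha-t)\ge c\norm\varphi/\sqrt{\alpha(1-\alpha)}.
\]
Let $t\to0$.
\end{proof}

\noindent\textbf{Part (iii).} Put $\psi=\sum_ja_{\alpha_j}$. By Lemma~\ref{lm:rank}, $R_\psi$ guarantees $\sum_j\kappa^Q_{\alpha_j}(f)/\norm\psi$, which gives the lower bound.

Conversely, suppose that a criterion guarantees $c\max_j\kappa^Q_{\alpha_j}$. Theorem~\ref{th:main}(i) and Lemma~\ref{lm:jump} give a unit vector $\varphi$ with $\varphi-c\psi\in\cM$. Any two elements of $\cM$ have a nonnegative inner product, so $1\ge c^2\norm\psi^2$.

\medskip\noindent\textbf{Upper bounds in (i) and (ii).} Let $\kappa'$ denote $\kappa_\alpha^E$ in case (i), and $\kappa^{LS}$ in case (ii), where $\alpha=1/2$. Suppose that a criterion guarantees $c\max(\kappa^Q_\alpha,\kappa')$ on $\cD$, and take the scores of Theorem~\ref{th:main}(i).

Fix $f_0\in\cD$. Apply Lemma~\ref{lm:jump} with $\delta=1/k$ and $J_{f_1}=J_{f_0}\{1-(1-\delta)\Delta_k\}$. For the resulting $f$ and $\varphi=\varphi_f/\norm{\varphi_f}$,
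\[
c\kappa'(f)\le\int J_f\,\mathrm d\varphi
\le\frac{\ip\varphi{s_{f_0}}}{1-\delta}-\int J_{f_0}\Delta_k\,\mathrm d\varphi
\le\frac{\sqrt{I(f_0)}}{1-\delta}-c\,\kappa^Q_\alpha(f_0).
\]
As $k\to\infty$, $Q_{f_1}\to Q_{f_0}$ uniformly, and the ratio of $Q_f-Q_f(\alpha)$ to $Q_{f_1}-Q_{f_1}(\alpha)$ lies in $[1-\delta,1+\delta]$. Hence $\kappa'(f)\to\kappa'(f_0)$, and
\begin{equation}\label{eq:upper}
c^2\le\frac{I(f_0)}{\{\kappa_\alpha^Q(f_0)+\kappa'(f_0)\}^2}.
\end{equation}

Take $a=3/4$, and let $g(z)=\Phi'(z+a)/\Phi(-a)$ for $z\ge0$. Put $\lambda=g(0)=1.3287\ldots$. The density $g$ has second moment $\nu=1+a^2-a\lambda$, and $\int_0^\infty g'^2/g=1+a\lambda$. Let $f_0(z)=g(z/(1-\alpha))$ for $z\ge0$ and $f_0(z)=g(-z/\alpha)$ for $z<0$. Then $f_0\in\cD$, its $\alpha$-quantile is zero, and in both cases
\[
I(f_0)=\frac{1+a\lambda}{\alpha(1-\alpha)},\qquad
\kappa^Q_\alpha(f_0)=\frac\lambda{\sqrt{\alpha(1-\alpha)}},\qquad
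\kappa'(f_0)=\frac{\nu^{-1/2}}{\sqrt{\alpha(1-\alpha)}}.
\]
The right side of \eqref{eq:upper} equals $(1+a\lambda)/(\lambda+\nu^{-1/2})^2=0.2825\ldots<0.283$.

\medskip\noindent\textbf{Lower bound in (ii).} By \eqref{eq:parts} and the Cauchy--Schwarz inequality,
\[
1\le\int_0^1J_f\,(\Phi^{-1})'\int_0^1\frac1{J_f\,(\Phi^{-1})'}
=\ip{\Phi^{-1}}{s_f}\ip{\Phi^{-1}}{Q_f}\le\ip{\Phi^{-1}}{s_f}\norm{Q_f}.
\]
This is the Chernoff--Savage inequality, proved as in Gastwirth and Wolff (1968). So $\varphi=a_{1/2}+\Phi^{-1}$ satisfies $\ip\varphi{s_f}\ge\kappa^Q_{1/2}(f)+\kappa^{LS}(f)$. Since $\norm\varphi^2=2+2\sqrt{2/\pi}$, Lemma~\ref{lm:rank} gives the bound.

\medskip\noindent\textbf{Lower bound in (i).} On $(0,1)$, define
\[
\chi_1(t)=\Phi^{-1}\Bigl(\frac{1+t}2\Bigr),\qquad\chi_2(t)=\frac{25}8\bigl(1-\sqrt{1-t}\bigr).
\]
Let $q$ be a square integrable $C^1$ quantile function with $q(0)=0$ and $q'>0$. Put $m=\int_0^1q$ and $\sigma=\norm q$. Since $1/\chi_1'(t)=\int_t^1\chi_1$, we have $\int_0^1q'/\chi_1'=\ip q{\chi_1}\le\sigma$. Also $\int_0^1(1-t)q'=m$ and $\int_0^1\{(1-t)\chi_2'\}^{1/2}=1$. The Cauchy--Schwarz inequality gives
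\begin{equation}\label{eq:half}
\int_0^1\frac{\chi_1'}{q'}\ge\frac1\sigma,\qquad\int_0^1\frac{\chi_2'}{q'}\ge\frac1m.
\end{equation}

Put $\chi_+=\alpha\chi_1+(1-\alpha)\chi_2$ and $\chi_-=(1-\alpha)\chi_1+\alpha\chi_2$. Let $\varphi\in\cM$ be the centred version of
\begin{equation}\label{eq:score}
u\longmapsto\begin{cases}
\sqrt{\dfrac\alpha{1-\alpha}}\Bigl\{1+\chi_+\Bigl(\dfrac{u-\alpha}{1-\alpha}\Bigr)\Bigr\},&u\ge\alpha,\\[3mm]
-\sqrt{\dfrac{1-\alpha}\alpha}\Bigl\{1+\chi_-\Bigl(\dfrac{\alpha-u}\alpha\Bigr)\Bigr\},&u<\alpha.
\end{cases}
\end{equation}
Its jump at $\alpha$ is $\{\alpha(1-\alpha)\}^{-1/2}$. Apply \eqref{eq:half} to $q_+(t)=Q_f(\alpha+(1-\alpha)t)-Q_f(\alpha)$ and $q_-(t)=Q_f(\alpha)-Q_f(\alpha-\alpha t)$. Together with \eqref{eq:parts}, this gives
\[
\ip\varphi{s_f}\ge\kappa^Q_\alpha(f)+\sqrt{\alpha(1-\alpha)}\Bigl\{\frac\alpha{\sigma_+}+\frac{1-\alpha}{m_+}+\frac{1-\alpha}{\sigma_-}+\frac\alpha{m_-}\Bigr\}.
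\]

Let $V$ be the denominator in \eqref{eq:ER}. Since $\sigma_-\ge m_-$ and $t\mapsto t^{-1/2}$ is convex,
\[
\frac1{m_+V}\le\{\alpha\sigma_+^2+(1-\alpha)m_+^2\}^{-1/2}\le\frac\alpha{\sigma_+}+\frac{1-\alpha}{m_+}.
\]
In the same way, $1/(m_-V)\le(1-\alpha)/\sigma_-+\alpha/m_-$. Hence $\ip\varphi{s_f}\ge\kappa^Q_\alpha(f)+\kappa^E_\alpha(f)$.

Finally, $\norm{1+\chi_1}^2=2+2\sqrt{2/\pi}$ and $\norm{1+\chi_2}^2=603/128$. Centring does not increase the norm, so by convexity
\begin{align*}
\norm\varphi^2&\le\alpha\norm{1+\chi_+}^2+(1-\alpha)\norm{1+\chi_-}^2\\
&\le\{1-2\alpha(1-\alpha)\}\bigl(2+2\sqrt{2/\pi}\bigr)+2\alpha(1-\alpha)\frac{603}{128}
\le3.596+2.231\,\alpha(1-\alpha).
\end{align*}
Lemma~\ref{lm:rank} completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Afriat, S. N. (1967). The construction of utility functions from expenditure data. \emph{Internat. Econom. Rev.} 8, 67--77.
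\item Atanane, A., Mkhadri, A. and Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.
\item Atanane, A., Mkhadri, A. and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.
\item Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22, 229--252.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. \emph{J. R. Stat. Soc. B} 73, 325--349.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
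\item Dodge, Y. and Jure\v{c}kov\'a, J. (2000). \emph{Adaptive Regression}. Springer.
\item Efron, B. (1991). Regression percentiles using asymmetric squared error loss. \emph{Statist. Sinica} 1, 93--125.
\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item Gastwirth, J. L. (1966). On robust procedures. \emph{J. Amer. Statist. Assoc.} 61, 929--948.
\item Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.
\item Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. \emph{Statistics} 19, 173--184.
\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.
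\item Jiang, Y., Lin, F. and Zhou, Y. (2021). The $k$th power expectile regression. \emph{Ann. Inst. Statist. Math.} 73, 83--113.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3, 83--95.
\item Maanan, S., Dermoune, A., El Ghini, A. and Ounaissi, D. (2026). Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Phelps, R. R. (1993). \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed. Springer.
\item Ryff, J. V. (1970). Measure preserving transformations and rearrangements. \emph{J. Math. Anal. Appl.} 31, 449--458.
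\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36, 1108--1126.
\end{list}}

\end{document}
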